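\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Follow-the-Regularized-Leader Attains the Exact $\sqrt T$ Minimax Constant in Every Finite Sign-Symmetric Partial Feedback Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the minimax pseudo-regret against an adaptive adversary, including its leading constant, for \emph{bandits with expert advice} with any finite class of experts and contexts. The result holds for every finite game that has $O(\sqrt T)$ regret and is invariant under flipping the losses, which covers full information, strongly observable feedback graphs, semi-bandits and noisy linear bandits. The minimax regret is $(c+o(1))\sqrt T$, where $c$ is the value of a convex program over regularizers, and follow-the-regularized-leader with unbiased estimates attains it. As consequences, seeing the advice before acting never improves the constant, the squared constant is superadditive over disjoint games, and the two-armed bandit has $c=1/2$.
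\end{abstract}

\section{Introduction}
The \emph{non-stochastic multi-armed bandit with expert advice} problem (BwE) of \cite{auer} is played for $T$ rounds with $K$ arms and $N$ experts. In every round, an adversary reveals a distribution over the arms for each expert, and privately gives each arm a loss. The learner pulls an arm and learns the loss of that arm alone. Throughout, the adversary is \emph{adaptive}, meaning that it may react to earlier rounds. By \emph{regret} we mean pseudo-regret: the expected total loss of the learner, minus the smallest expected total loss of an expert.

Many upper bounds for this problem and its relatives come from one recipe, \emph{follow-the-regularized-leader} (FTRL). The learner finds the distribution over the experts that minimizes the estimated past loss plus a regularizer. It pulls a random arm whose expected loss equals that of this distribution, and it turns the feedback into an unbiased estimate of the experts' losses. Lower bounds, in contrast, are usually built by hand for one problem at a time. This paper asks whether any learner can beat the recipe, on any class of experts and under any kind of feedback.

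\subsection{Previous results}
For BwE with arbitrary advice and $N\ge 2K$, FTRL with the Tsallis entropy has regret $O(\sqrt{TK\log(N/K)})$ \cite{kale,ceeo}, following the $K$-armed case of \cite{ab}. A matching lower bound was proved in \cite{ito} for \emph{proper} learners, who commit to an expert before seeing the advice. It was proved in \cite{ceeo} for \emph{proper*} learners, who moreover only ever see the advice of the experts that support the pulled arm. Chase, Ito and Mehalel \cite{cim} used an adaptive adversary to prove it for all learners. So when the advice is arbitrary, neither leaving the recipe nor looking at the advice improves the order of the regret. This leaves open what happens for a given class of experts, and what happens to the constant.

With full information, the recipe is known to be nearly optimal in general. For online linear optimization, \cite{sst} showed that some regularizer is optimal up to logarithmic factors in $T$. For centrally symmetric action and loss sets, \cite{gsj} improved this to a universal constant factor in the coefficient of $\sqrt T$. For prediction with expert advice, the exact coefficient is described by a partial differential equation \cite{dk}, whose supersolutions give algorithms \cite{kkw}. The case of two experts goes back to \cite{cover}.

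With partial feedback, the general results are coarser. The exponent of $T$ is known for every finite game \cite{bartok}. Exploration by optimization \cite{ls,lg} is optimal up to factors that depend on the game and may grow slowly with $T$ \cite{lattimore,frss}. It departs from the recipe, since it allows biased estimates and arbitrary sampling distributions. The work \cite{bez} derives bounds for a partial monitoring problem from sub- and supersolutions of an equation on a space of measures. The recipe itself is formalized in \cite{zl}, where it gives regret $\sqrt{2KT}+O(K)$ for the $K$-armed bandit.

\subsection{Our contribution}
We consider all finite games with contexts, experts and partial feedback that are \emph{sign-symmetric}: the adversary can replace all losses $\ell$ by $1-\ell$, and this only relabels the feedback. Let $V(q,H)$ be the least worst-case second moment, in the norm given by $H^{-1}$, of an unbiased loss estimate available to a learner whose expected loss equals that of the distribution $q$ over the experts. We prove that the minimax regret $R_T$ satisfies
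\begin{equation}\label{eq:intro}
\lim_{T\to\infty}\frac{R_T}{\sqrt T}
=\inf\Big\{\sup_q f(q)\;:\; f\ge 0\text{ concave},\ \ V\big(q,-\nabla^2 f(q)\big)\le f(q)\text{ for a.e. }q\Big\}.
\end{equation}
This is a convex program. Whenever its value $c$ is finite, FTRL with a smoothed version of a minimizer as its regularizer comes arbitrarily close to $c$. In other words, the usual analysis of FTRL, optimized over the regularizer, is also a lower bound for every learner. Theorem~\ref{thm:main} gives the precise statement, and Table~\ref{tab} compares it with earlier work. Section~\ref{sec:cons} derives three consequences.
\begin{enumerate}
\item For every finite BwE problem, ordinary centered importance weighting is optimal. Hence standard, proper and proper* learners all have the same constant.
\item A learner who must choose in each round one of $k$ disjoint games faces a constant $c$ with $c^2\ge c_1^2+\dots+c_k^2$, under a mild condition. This extends the batch argument of \cite{cim} to general games, with no loss in the constant.
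\item The adversarial two-armed bandit has minimax regret $(\frac12+o(1))\sqrt T$.
\end{enumerate}
All our results are for a fixed game and $T\to\infty$. We do not bound the speed of convergence in \eqref{eq:intro}, and we do not claim that the regularizer can be computed efficiently.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Feedback & Scope & Reference & Factor\\
\midrule
Full & general convex sets & \cite{sst} & $\mathrm{polylog}(T)$\\
Full & symmetric convex sets & \cite{gsj} & $O(1)$\\
Bandit & arbitrary advice, restricted learners & \cite{ceeo,ito} & $O(1)$\\
Bandit & arbitrary advice & \cite{cim} & $O(1)$\\
Any & finite sign-symmetric games with $R_T=O(\sqrt T)$ & \textbf{[This work]} & $1+o(1)$\\
\bottomrule
\end{tabular}
\caption{The factor within which FTRL is known to be minimax optimal.}
\label{tab}
\end{table}

\subsection{Proof Sketch}
We call the feasible functions in \eqref{eq:intro} \emph{admissible}. The first two steps produce an admissible function from the value of the game. The last two produce a learner from an admissible function.

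\subsubsection{Step 1: The one-round game}
The definition of $V$ is a minimization problem, and its Lagrange multipliers describe an adversary. The multipliers of the second moment constraints are a noise distribution. Those of the unbiasedness constraints say how to correlate the losses with a hidden special expert. Those of the expected loss constraints are \emph{prices}: small shifts of the mean losses that make informative arms more expensive. The same duality shows that $V$ is jointly convex.

\subsubsection{Step 2: From the one-round game to the lower bound}
Let $W_t(q)$ be the regret that can be forced in $t$ rounds when the special expert has law $q$. In each round, the adversary may use the strategy of Step 1 at scale $1/\sqrt t$. This forces the lower limit of $W_t/\sqrt t$ to be admissible.

\subsubsection{Step 3: From an admissible function to a regularizer}
An admissible function need not be smooth, but by the convexity of $V$ we may average it. Averaging moves $q$ towards the center of the simplex, which amounts to forced exploration and would cost linear regret. We remove this exploration by adding a small Tsallis term and using a compactness argument.

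\subsubsection{Step 4: From a regularizer to the upper bound}
We run FTRL with the regularizer multiplied by the square root of the remaining time. Admissibility says that the stability term of each round is paid for by the decrease of this multiplier.

\subsection{Key differences from the proof of \cite{cim}}
\begin{enumerate}
\item A learner who sees the advice can look for the most informative arm. The adversary of \cite{cim} prevents this by freezing the advice of each batch of experts until the batch is pulled, which relies on the batch structure. Our adversary lets the learner choose, and charges for the choice. The prices depend on the learner's posterior, so this adversary is adaptive as well. Freezing returns in Corollary~\ref{cor:sum}.
\item There is no fixed hard instance, and no reduction from an identification problem. We follow the posterior of the special expert by a recursion, as in repeated games with incomplete information \cite{am,mz}.
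\end{enumerate}
Several other tools are borrowed. The limit argument of Step 2 follows the method of \cite{bs}, and smoothing a supersolution of a convex equation is an idea used in \cite{krylov}. The matrix inequality in Step 1 appears in \cite{ando}, and stabilizing FTRL by a light logarithmic barrier appears in \cite{bcl}. We prove the versions that we need.

\subsection{Rest of the paper organization}
Section~\ref{sec:setting} contains the definitions, and Sections~\ref{sec:one}--\ref{sec:conclude} carry out the four steps. Section~\ref{sec:cons} proves the consequences, and Section~\ref{sec:future} lists some questions.

\section{Games, designs and admissible functions (Step 0)}\label{sec:setting}
\paragraph{Games.}
A \emph{game} $G$ has arms $[K]$, experts $[N]$ with $N\ge2$, and finite sets of contexts $X$, outcomes $Z$ and signals $\Sigma$. Each context $x$ specifies losses $\ell_x(a,z)\in[0,1]$, signal distributions $\Gamma_x(\cdot\mid a,z)$, and a distribution $e_x(j)$ over the arms for each expert $j$. The vector $L_x(z)\in[0,1]^N$ of the experts' losses is given by $L_x(z)_j=\sum_a e_x(j)_a\,\ell_x(a,z)$. Both players know the game. We omit $x$ when it is fixed.

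In round $t$, the adversary picks $(x_t,z_t)$ and reveals $x_t$. The learner then pulls an arm $I_t$, and a signal $\sigma_t\sim\Gamma_{x_t}(\cdot\mid I_t,z_t)$ is drawn. Both players see $I_t$ and $\sigma_t$, and both may use private randomness. The minimax regret is
\[
R_T(G)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{j\in[N]}\ \E\sum_{t=1}^T\big(\ell_{x_t}(I_t,z_t)-L_{x_t}(z_t)_j\big).
\]
The game is \emph{sign-symmetric} if there is an involution $z\mapsto\bar z$ of $Z$, and for every $x,a$ a permutation $\sigma\mapsto\bar\sigma$ of $\Sigma$, such that
\[
\ell_x(a,\bar z)=1-\ell_x(a,z),\qquad \Gamma_x(\bar\sigma\mid a,\bar z)=\Gamma_x(\sigma\mid a,z).
\]
From now on all games are sign-symmetric. The following are examples.
\begin{itemize}
\item Let $Z=\{0,1\}^K$ and $\ell(a,z)=z_a$. The signal $z_a$ gives a \emph{BwE game}, in which $X$ lists the advice patterns that the class of experts can produce. Allowing all $K^N$ deterministic patterns gives the problem of \cite{cim}. Other signals give full information and feedback graphs, where the graph may depend on the context.
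\item Let $Z=\{0,1\}^d$, let the arms be subsets of $[d]$ of a common size, and let the loss be the average of $z$ over the subset. This gives combinatorial bandits, with semi-bandit or bandit feedback.
\item Let the arms be points of $\R^d$, let $Z$ be the vertex set of a polytope symmetric about the origin, and let $\ell(a,z)=\frac12+\ip az\in[0,1]$. A Bernoulli signal with mean $\ell(a,z)$ gives noisy linear bandits.
\end{itemize}
In the first family and for semi-bandits, allowing the coordinates of $z$ to lie in $[0,1]$ does not change $R_T$, since the learner can round every observed coordinate at random.

\paragraph{Notation.}
Let $\Delta$ be the simplex of distributions on $[N]$, and let $\Delta^\circ$ be its relative interior. We write $\one$ for the all-ones vector, $\one_j$ for the $j$th basis vector, and $\R^N_0$ for the orthogonal complement of $\one$. Hessians of functions on $\Delta$ are operators on $\R_0^N$, and $H_f=-\nabla^2f$. We write $\|v\|_H^2=\ip v{Hv}$. If $H\succ0$ on $\R^N_0$, we extend $H^{-1}$ to $\R^N$ by $H^{-1}\one=0$, so that
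\begin{equation}\label{eq:dualnorm}
\|g\|_{H^{-1}}^2=\max_{v\in\R^N_0}\big(2\ip gv-\|v\|_H^2\big).
\end{equation}

\paragraph{Designs.}
Fix a context. A \emph{rule} is a pair $(p,g)$, where $p$ is a distribution over the arms and $g$ is a vector-valued function on $[K]\times\Sigma$. We write $\E_z$, or $\E_z^p$, for the expectation over $a\sim p$ and $\sigma\sim\Gamma(\cdot\mid a,z)$. A rule with values in $\R^N$ is a \emph{design at $q\in\Delta$} if for every outcome $z$,
\begin{align}
\E_z\,\ell(a,z)&=\ip q{L(z)},\tag{D1}\label{D1}\\
\E_z\,g(a,\sigma)&\in L(z)+\R\one.\tag{D2}\label{D2}
\end{align}
Condition \eqref{D1} says that the learner pays nothing for exploration. Condition \eqref{D2} says that $g$ is unbiased up to a shift common to all experts, which FTRL ignores. For $H\succ 0$ define
\[
V_x(q,H)=\inf_{\text{designs at }q}\ \max_z\ \E_z\|g\|^2_{H^{-1}}\in[0,\infty],\qquad V(q,H)=\max_xV_x(q,H).
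\]
The function $V$ is nonincreasing in $H$, and $V(q,\lambda H)=V(q,H)/\lambda$.

We often \emph{mix} rules: we toss a coin to choose a rule, and then replace the output by its conditional expectation given $(a,\sigma)$. This conditional expectation does not depend on $z$, since the signal is independent of the coin given the arm. The replacement preserves means and coordinatewise bounds, and does not increase second moments. We can also take limits of rules.

\begin{lemma}\label{lem:closed}
Let $(p_n,h_n)$ be rules with values in a Euclidean space, with $p_n\to p$. Suppose that $\E^{p_n}_zh_n\to m(z)$ and $\limsup_n\E_z^{p_n}\|h_n\|^2\le v(z)<\infty$ for all $z$. Then some rule $(p,h)$ has $\E_z^ph=m(z)$ and $\E_z^p\|h\|^2\le v(z)$ for all $z$.
\end{lemma}
\begin{proof}
Only pairs $(a,\sigma)$ with $\Gamma(\sigma\mid a,z)>0$ for some $z$ matter. For these, $p_n(a)\|h_n(a,\sigma)\|^2$ is bounded. If $p(a)>0$, pass to a subsequence along which $h_n(a,\sigma)$ converges, and let $h(a,\sigma)$ be the limit. If $p(a)=0$, then $p_n(a)h_n(a,\sigma)=O(\sqrt{p_n(a)})\to0$, and we set $h(a,\sigma)=0$. The means converge to those of $(p,h)$, and from the second moments we have only dropped nonnegative terms.
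\end{proof}
Applying the lemma to $h_n=H^{-1/2}g_n$ shows that the infimum defining $V_x$ is attained when it is finite.

\paragraph{Admissible functions.}
By Alexandrov's theorem \cite{eg}, a concave function on $\Delta^\circ$ has a second order Taylor expansion at almost every point, which defines its Hessian there. A bounded concave function $f:\Delta^\circ\to[0,\infty)$ is \emph{admissible} if for almost every $q$,
\[
V\big(q,H_f(q)+\epsilon I\big)\le f(q)\qquad\text{for all }\epsilon>0.
\]
The $\epsilon$ only serves to allow singular Hessians. We define
\[
c(G)=\inf\{\sup f: f\text{ is admissible}\},
\]
with $c(G)=\infty$ if no function is admissible.

\section{The one-round game (Step 1)}\label{sec:one}
Fix a context. A function $u$ on $Z$ is \emph{even} if $u(\bar z)=u(z)$, and \emph{odd} if $u(\bar z)=-u(z)$. We write
\[
u_a(\sigma)=\sum_z\Gamma(\sigma\mid a,z)u(z),\qquad d_q(a,z)=\ell(a,z)-\ip q{L(z)},
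\]
and we let $L^0(z)$ be the orthogonal projection of $L(z)$ on $\R_0^N$. Both $d_q(a,\cdot)$ and $L^0$ are odd. Sums over $\sigma$ range over the signals that the arm in question can produce.

The next lemma provides the noise $\nu$, the correlation $w$ and the prices $\tau$.

\begin{lemma}\label{lem:cert}
Suppose that $V_x(q,H)>\theta\ge0$. Then there are an even, strictly positive distribution $\nu$ on $Z$ and odd functions $w:Z\to\R_0^N$ and $\tau:Z\to\R$ such that for every arm $a$,
\begin{equation}\label{eq:cert}
2\sum_z\ip{w(z)}{L(z)}+2\sum_z\tau(z)d_q(a,z)-\sum_\sigma\frac{\|w_a(\sigma)\|_H^2}{\nu_a(\sigma)}>\theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the set of triples $(b,m,v)$ of functions on $Z$ for which some rule $(p,g)$ with values in $\R_0^N$ satisfies
\[
b(z)=L^0(z)-\E_zg,\qquad m(z)=\E_z\,d_q(a,z),\qquad v(z)\ge\E_z\|g\|_{H^{-1}}^2\qquad\text{for all }z.
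\]
This set is convex by mixing, and closed by Lemma~\ref{lem:closed}. By assumption, it does not contain the constant triple $(0,0,\theta)$. Strict separation gives $w:Z\to\R^N_0$ and $\tau,\nu:Z\to\R$ with
\begin{equation}\label{eq:sep}
\inf_{(b,m,v)\in\mathcal D}\ \sum_z\Big(2\ip{w(z)}{b(z)}+2\tau(z)m(z)+\nu(z)v(z)\Big)>\theta\sum_z\nu(z).
\end{equation}
Since $v$ may be increased freely, $\nu\ge0$. Since $v\ge0$, adding a small positive constant to $\nu$ preserves \eqref{eq:sep}. After rescaling, $\nu$ is therefore a strictly positive distribution.

Replacing $g(a,\sigma)$ by $-g(a,\bar\sigma)$ shows that $\mathcal D$ is invariant under
\[
\big(b(z),m(z),v(z)\big)_z\mapsto\big(-b(\bar z),-m(\bar z),v(\bar z)\big)_z .
\]
Hence \eqref{eq:sep} also holds for $(-w(\bar z),-\tau(\bar z),\nu(\bar z))_z$. Averaging the two solutions makes $w,\tau$ odd and $\nu$ even.

Finally, consider the rule that always pulls $a$ and outputs $g(a,\sigma)=Hw_a(\sigma)/\nu_a(\sigma)$. The terms of \eqref{eq:sep} that involve $g$ add up to
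\[
\sum_\sigma\Big(-2\ip{w_a(\sigma)}{g(a,\sigma)}+\nu_a(\sigma)\|g(a,\sigma)\|^2_{H^{-1}}\Big)=-\sum_\sigma\frac{\|w_a(\sigma)\|_H^2}{\nu_a(\sigma)},
\]
which gives \eqref{eq:cert}.
\end{proof}

The learner may choose a different design for every $H$, so it is not evident that $V$ is convex. The reason it is convex is that the last term of \eqref{eq:cert} has a tensor product structure.

\begin{lemma}\label{lem:convex}
The set $\mathcal E=\{(q,H,\theta): q\in\Delta,\ H\succ0,\ V(q,H)\le\theta<\infty\}$ is convex. In particular, the admissible functions form a convex set.
\end{lemma}
\begin{proof}
For a positive semidefinite matrix $J$ indexed by $Z$, and for $H\succ0$, let
\[
\Lambda(J,H)=\sup_{u:Z\to\R_0^N}\Big(2\sum_z\ip{u(z)}{L(z)}-\sum_{z,z'}J_{zz'}\ip{u(z)}{Hu(z')}\Big).
\]
We first check that $\Lambda$ is jointly convex. For $J\succ0$ it equals $\ip{L^0}{(J^{-1}\otimes H^{-1})L^0}$. Let $A,B$ be symmetric, and put $\tilde A=J^{-1/2}AJ^{-1/2}$ and $\tilde B=H^{-1/2}BH^{-1/2}$. The second derivative of $(J+sA)^{-1}\otimes(H+sB)^{-1}$ at $s=0$ is congruent to
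\[
2\big(\tilde A^2\otimes I+\tilde A\otimes\tilde B+I\otimes\tilde B^2\big).
\]
The eigenvalues of this matrix are $2(\alpha^2+\alpha\beta+\beta^2)\ge0$, where $\alpha,\beta$ are eigenvalues of $\tilde A,\tilde B$. This proves convexity for $J\succ0$. The general case follows from $\Lambda(J,H)=\sup_{\epsilon>0}\Lambda(J+\epsilon I,H)$.

Now let $(q,H,\theta)$ be a convex combination of points $(q_i,H_i,\theta_i)\in\mathcal E$, and suppose that $V_x(q,H)>\theta$ for some $x$. Take $\nu,w,\tau$ from Lemma~\ref{lem:cert}, and define
\[
J(p)_{zz'}=\sum_ap(a)\sum_\sigma\frac{\Gamma(\sigma\mid a,z)\Gamma(\sigma\mid a,z')}{\nu_a(\sigma)} .
\]
This matrix is positive semidefinite and linear in $p$. Let $(p_i,g_i)$ be a design attaining $V_x(q_i,H_i)$. By \eqref{D2} and \eqref{eq:dualnorm}, every $u:Z\to\R_0^N$ satisfies
\begin{align*}
2\sum_z\ip{u(z)}{L(z)}&=2\sum_{a,\sigma}p_i(a)\ip{u_a(\sigma)}{g_i(a,\sigma)}\\
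&\le\sum_{a,\sigma}p_i(a)\nu_a(\sigma)\|g_i(a,\sigma)\|^2_{H_i^{-1}}+\sum_{a,\sigma}p_i(a)\frac{\|u_a(\sigma)\|_{H_i}^2}{\nu_a(\sigma)}.
\end{align*}
The first sum on the right is at most $\theta_i$, and the second is the quadratic term of $\Lambda(J(p_i),H_i)$. Thus $\Lambda(J(p_i),H_i)\le\theta_i$.

Let $p$ be the corresponding convex combination of the $p_i$. By convexity, $\Lambda(J(p),H)\le\theta$. On the other hand, $p$ satisfies \eqref{D1} at $q$, so averaging \eqref{eq:cert} over $a\sim p$ removes the term with $\tau$. This gives $\Lambda(J(p),H)>\theta$, a contradiction.
\end{proof}

\section{The lower bound (Step 2)}\label{sec:lower}
A \emph{$q$-adversary} privately draws a \emph{special expert} $j^\star\sim q$, and then follows a randomized strategy that may depend on $j^\star$. Define
\[
W_t(q)=\sup_{q\text{-adversary}}\ \inf_{\text{learner}}\ \E\sum_{s=1}^t\big(\ell_{x_s}(I_s,z_s)-L_{x_s}(z_s)_{j^\star}\big).
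\]

\begin{lemma}\label{lem:W}
The function $W_t$ is concave, and $0\le W_t\le R_t(G)$. Moreover, fix a context and a joint law of $(j^\star,z)$ with $j^\star\sim q$. For an arm $a$, draw $\sigma\sim\Gamma(\cdot\mid a,z)$, and let $q^{a,\sigma}$ be the law of $j^\star$ given $\sigma$. Then
\[
W_t(q)\ge\min_a\ \E\big[\ell(a,z)-L(z)_{j^\star}+W_{t-1}(q^{a,\sigma})\big].
\]
\end{lemma}
\begin{proof}
Conditioned on $j^\star$, a $q$-adversary is an ordinary adversary, so $W_t\le R_t$. Independent uniform outcomes give all arms mean loss $1/2$, so $W_t\ge0$. Choosing between a $q$-adversary and a $q'$-adversary by a private coin gives an adversary for the corresponding mixture of $q$ and $q'$. It guarantees at least the mixture of their guarantees, which proves concavity.

For the last claim, the adversary uses the given context and joint law in the first round. After seeing $(a,\sigma)$, it keeps $j^\star$ and continues as a nearly optimal $q^{a,\sigma}$-adversary would with this special expert. The learner's randomness is independent of $(j^\star,z)$. Hence, given this randomness and $(a,\sigma)$, the law of $j^\star$ is $q^{a,\sigma}$, and the remaining regret is at least $W_{t-1}(q^{a,\sigma})$ up to an arbitrarily small error.
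\end{proof}

\begin{lemma}\label{lem:lower}
Let $\underline c=\liminf_{T\to\infty}\sup_qW_T(q)/\sqrt T$. If $\underline c<\infty$, then some admissible $f$ has $\sup f\le\underline c$. In particular, $c(G)\le\underline c$.
\end{lemma}
\begin{proof}
For $m=1,2,\dots$ choose $T_m$ with $(\sup_qW_{T_m}(q)+m)/\sqrt{T_m}\le\underline c+1/m$, and let
\begin{equation}\label{eq:fm}
f_m(q)=\min_{1\le t\le T_m}\frac{W_t(q)+m}{\sqrt t}.
\end{equation}
These functions are concave, with values in $[0,\underline c+1/m]$. So along a subsequence they converge, uniformly on compact subsets of $\Delta^\circ$, to a concave function $f$ with values in $[0,\underline c]$.

Let $q\in\Delta^\circ$ be a point at which $f$ has a second order expansion, and let $H=H_f(q)+\epsilon I$ with $\epsilon>0$. Suppose towards a contradiction that $V_x(q,H)>f(q)$ for some $x$. Take $\nu,w,\tau$ from Lemma~\ref{lem:cert} with $\theta=f(q)$.

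Let $\varphi(r)=\ip{\nabla f(q)}{r-q}-\frac12\|r-q\|_H^2$. On a small closed ball $U\subset\Delta^\circ$ around $q$, the function $f-\varphi$ is minimized only at $q$. Hence, if $q_m$ minimizes $f_m-\varphi$ on $U$, then $q_m\to q$ and $f_m(q_m)\to f(q)$. Let $t=t_m$ attain the minimum in \eqref{eq:fm} at $q_m$. Since $m/\sqrt t\le\underline c+1$, we have $t\to\infty$. For large $m$ and all $r\in U$,
\begin{equation}\label{eq:touch}
W_{t-1}(r)+m\ge\sqrt{t-1}\,f_m(r)\ge\sqrt{t-1}\,\big(f_m(q_m)+\varphi(r)-\varphi(q_m)\big).
\end{equation}

Put $s=1/\sqrt t$. We use the context $x$ and the joint law
\[
\Pr[j^\star=j,\ z]=(q_m)_j\big(\nu(z)+s\tau(z)\big)-s\,w(z)_j .
\]
These numbers are positive for large $m$. Odd functions sum to zero, so $j^\star\sim q_m$. Since $w(z)\in\R_0^N$, the law of $z$ is $\nu+s\tau$. Since $\nu$ is even and $d_{q_m}(a,\cdot)$ is odd, the regret of arm $a$ in this round is
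\[
\E\big[\ell(a,z)-L(z)_{j^\star}\big]=s\rho_a,\qquad\text{where}\quad\rho_a=\sum_z\ip{w(z)}{L(z)}+\sum_z\tau(z)d_{q_m}(a,z).
\]
The posterior is
\[
q_m^{a,\sigma}=q_m-\frac{s\,w_a(\sigma)}{\nu_a(\sigma)+s\tau_a(\sigma)} .
\]
It lies in $U$ for large $m$, and its mean is $q_m$. As $\varphi$ is quadratic,
\[
\E\,\varphi(q_m^{a,\sigma})-\varphi(q_m)=-\frac{s^2}2\iota_a,\qquad\text{where}\quad\iota_a=\sum_\sigma\frac{\|w_a(\sigma)\|_H^2}{\nu_a(\sigma)+s\tau_a(\sigma)} .
\]
Combining $W_t(q_m)+m=\sqrt t f_m(q_m)$ with Lemma~\ref{lem:W} and \eqref{eq:touch} gives
\[
\big(\sqrt t-\sqrt{t-1}\big)f_m(q_m)\ge\min_a\Big(s\rho_a-\frac{s^2\sqrt{t-1}}2\,\iota_a\Big)\ge\frac s2\min_a(2\rho_a-\iota_a).
\]
Multiply by $2/s$ and let $m\to\infty$. The left side tends to $f(q)$. For each $a$, the quantity $2\rho_a-\iota_a$ tends to the left side of \eqref{eq:cert}, which is strictly larger than $f(q)$. This contradiction shows that $f$ is admissible.
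\end{proof}

\section{From an admissible function to a regularizer (Step 3)}\label{sec:reg}
Throughout this section, $f$ is admissible and $C=\sup f$. Fix a random point $Y$ with a smooth density that is compactly supported in $\Delta^\circ$. For $0<\delta\le1/2$, define
\[
f_\delta(q)=\E f\big((1-\delta)q+\delta Y\big),\qquad q^{[\delta]}=(1-\delta)q+\delta\,\E Y .
\]
Up to scaling, $f_\delta$ is a convolution with a smooth kernel. It is therefore smooth and concave on a neighborhood of the closed simplex in its affine hull, and $0\le f_\delta\le C$.

\begin{lemma}\label{lem:smooth}
For every $q\in\Delta$ and every $H\succ H_{f_\delta}(q)$, we have $V(q^{[\delta]},H)\le f_\delta(q)/(1-\delta)^2$.
\end{lemma}
\begin{proof}
The random point $r=(1-\delta)q+\delta Y$ has a density, and stays in a compact subset of $\Delta^\circ$. For $v\in\R_0^N$ and $v'=(1-\delta)v$, Fatou's lemma gives
\[
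\|v\|^2_{H_{f_\delta}(q)}=\lim_{s\to0}\E\,\frac{2f(r)-f(r+sv')-f(r-sv')}{s^2}\ge(1-\delta)^2\,\E\|v\|^2_{H_f(r)} .
\]
So $\bar H=\E H_f(r)$ is finite, and $H\succeq(1-\delta)^2(\bar H+\epsilon I)$ for some $\epsilon>0$. The triple $(r,H_f(r)+\epsilon I,f(r))$ lies almost surely in the finite-dimensional convex set $\mathcal E$ of Lemma~\ref{lem:convex}, and hence so does its mean. That is, $V(q^{[\delta]},\bar H+\epsilon I)\le f_\delta(q)$. The claim follows from the monotonicity and homogeneity of $V$.
\end{proof}

The lemma gives designs at $q^{[\delta]}$, but the learner needs them at $q$. We first construct crude designs at every interior point.

\begin{lemma}\label{lem:crude}
There is $B_0<\infty$ such that for every context and every $q\in\Delta^\circ$, some design at $q$ satisfies $|g_j|\le B_0/q_j$ and $\E_z\,g_j^2\le B_0/q_j$ for all $j,z$.
\end{lemma}
\begin{proof}
Fix a context and experts $i\ne j$, and let $v=\one_j-\one_i$. The function $y\mapsto f_\delta(\one_i+yv)$ is concave on $[0,1]$ with values in $[0,C]$. Its derivative is thus at most $4C$ in absolute value on $[1/4,3/4]$. So some point $r_\delta$ on the segment $[\one_i,\one_j]$ has $\|v\|^2_{H_{f_\delta}(r_\delta)}\le16C$.

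Lemma~\ref{lem:smooth} with $H=H_{f_\delta}(r_\delta)+I$ gives a design at $r_\delta^{[\delta]}$ with $\E_z\|g\|^2_{H^{-1}}\le4C$. The scalar $\ip gv$ has mean $L(z)_j-L(z)_i$, and by the Cauchy--Schwarz inequality its second moment is at most $4C(16C+2)$. Let $\delta\to0$ along a sequence on which $r_\delta$ and the sampling distributions converge. Lemma~\ref{lem:closed} yields a point $r^{ij}\in[\one_i,\one_j]$ and a rule $(p^{ij},h^{ij})$ such that $p^{ij}$ satisfies \eqref{D1} at $r^{ij}$ and
\[
\E_z\,h^{ij}=L(z)_j-L(z)_i\qquad\text{for all }z.
\]
There are finitely many contexts and pairs, so all these functions are bounded in absolute value by some $b\ge1$.

Given $q\in\Delta^\circ$, choose $i$ with $q_i\ge1/N$. The vector $q'=q-\sum_{j\ne i}(q_j/N)r^{ij}$ is nonnegative. Mix the following rules. For each $j\ne i$, with probability $q_j/N$, sample from $p^{ij}$ and output $(N/q_j)h^{ij}\one_j$. With the remaining probability, follow an expert drawn proportionally to $q'$ and output $0$. The mixture satisfies \eqref{D1} at $q$, and its mean is $L(z)-L(z)_i\one$. The bounds hold with $B_0=Nb^2$.
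\end{proof}

The idea of the next lemma is to use the crude designs only in the directions that the norm barely sees.

\begin{lemma}\label{lem:reg}
For every $\gamma>0$ there are $\delta\in(0,1/2]$ and $B\in[1,\infty)$ such that the function
\[
\psi(q)=f_\delta(q)+\gamma\sum_{j}\sqrt{q_j}
\]
has the following property. For every context and every $q\in\Delta^\circ$, some design at $q$ satisfies
\begin{equation}\label{eq:good}
|g_j|\le B/q_j\quad\text{for all }j,\qquad\qquad\E_z\|g\|^2_{H_\psi(q)^{-1}}\le\psi(q)\quad\text{for all }z.
\end{equation}
\end{lemma}
\begin{proof}
Suppose not. Then for every $n\ge2$, the choice $\delta=1/n$, $B=n$ fails at some context and some point $q_n\in\Delta^\circ$. Let $\psi_n$ be the corresponding function, and let $M_n=H_{\psi_n}(q_n)^{-1}$, viewed as an $N\times N$ matrix with $M_n\one=0$. The square roots contribute the quadratic form $\frac\gamma4\diag(q_{n,j}^{-3/2})$ to $H_{\psi_n}(q_n)$. So by \eqref{eq:dualnorm},
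\begin{equation}\label{eq:M}
0\preceq M_n\preceq\frac4\gamma\diag\big(q_{n,j}^{3/2}\big).
\end{equation}
By Lemma~\ref{lem:smooth}, there are designs $(p_n,g_n)$ at $q_n^{[1/n]}$ with $\E_z\|g_n\|^2_{M_n}\le f_{1/n}(q_n)/(1-1/n)^2$. Passing to a subsequence, we may assume that the context is fixed and that
\[
q_n\to q,\qquad M_n\to M,\qquad p_n\to p,\qquad f_{1/n}(q_n)\to\phi .
\]
Let $P$ be the orthogonal projection on the range of $M$, and let $S$ be the support of $q$. Then $P\one=0$, and \eqref{eq:M} gives $P\one_j=0$ for $j\notin S$.

\emph{A rule for the range of $M$.} Since $q_n^{[1/n]}\to q$, the distribution $p$ satisfies \eqref{D1} at $q$. The mean of $M_n^{1/2}g_n$ is $M_n^{1/2}L(z)$, which tends to $M^{1/2}L(z)$. Apply Lemma~\ref{lem:closed} to these functions, and multiply the resulting function by the pseudo-inverse of $M^{1/2}$. We get a rule $(p,h)$ with
\[
\E_z\,h=PL(z),\qquad\E_z\|h\|_M^2\le\phi\qquad\text{for all }z.
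\]

\emph{A design at $q_n$.} Fix $\beta\in(0,1)$ with $\phi/(1-\beta)\le\phi+\gamma/2$, and let $r_n=(q_n-(1-\beta)q)/\beta$. For $j\in S$ we have $r_{n,j}\to q_j$, and for $j\notin S$ we have $r_{n,j}=q_{n,j}/\beta$. So for large $n$, we have $r_n\ge q_n/2$ coordinatewise, and $r_n\in\Delta^\circ$. Let $(p_n',g_n')$ be the design at $r_n$ from Lemma~\ref{lem:crude}. Mix two rules:
\begin{itemize}
\item with probability $1-\beta$, sample from $p$ and output $h/(1-\beta)$;
\item with probability $\beta$, sample from $p_n'$ and output $(I-P)g_n'/\beta$.
\end{itemize}
The mixture satisfies \eqref{D1} at $(1-\beta)q+\beta r_n=q_n$. It satisfies \eqref{D2} because $(I-P)\one=\one$.

\emph{This design satisfies \eqref{eq:good}.} Write $g_n'=u_n+u_n'$, where $u_n$ is supported on $S$ and $u_n'$ outside $S$. Then $u_n$ is bounded uniformly in $n$, and $(I-P)g_n'=(I-P)u_n+u_n'$. Hence the $j$th coordinate of the output is $O(1/q_{n,j})$ uniformly in $n$, which gives the first part of \eqref{eq:good} for large $n$. Next, $(I-P)u_n$ is a bounded vector in the kernel of $M$, so its $M_n$-norm tends to zero uniformly. By \eqref{eq:M},
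\[
\E_z\|u_n'\|^2_{M_n}\le\frac{8B_0}\gamma\sum_{j\notin S}\sqrt{q_{n,j}}\to0 .
\]
Thus the second moment of the mixture in the $M_n$-norm is at most $\phi/(1-\beta)+o(1)\le\phi+\gamma/2+o(1)$. Since $\sum_j\sqrt{q_{n,j}}\ge1$, we have $\psi_n(q_n)\ge\phi+\gamma-o(1)$. So the second part of \eqref{eq:good} also holds for large $n$, contradicting the choice of $q_n$.
\end{proof}

\section{Concluding the optimality of FTRL (Step 4)}\label{sec:conclude}
Let $\psi$ and $B$ be as in Lemma~\ref{lem:reg}. Let $D\subseteq\Delta$ be a closed convex set that meets $\Delta^\circ$. The main theorem uses $D=\Delta$, and the general case is needed for Corollary~\ref{cor:sum}. Given weights $\lambda_t>0$, the learner $\mathrm{FTRL}(\psi)$ starts with $\hat L_0=0$ and acts in round $t$ as follows.
\begin{enumerate}
\item Compute $\displaystyle q_t=\argmin_{q\in D}\Big(\ip q{\hat L_{t-1}}-\lambda_t\psi(q)-T^{1/4}\sum_j\ln q_j\Big)$.
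\item Take any design $(p,g)$ at $q_t$, for the context $x_t$, that satisfies \eqref{eq:good}.
\item Pull $I_t\sim p$, and set $g_t=g(I_t,\sigma_t)$ and $\hat L_t=\hat L_{t-1}+g_t$.
\end{enumerate}

\begin{lemma}\label{lem:ftrl}
Let $\Psi=\sup\psi$ and $\lambda_t=\sqrt{T-t+1}$. For every adversary and every $q^\star\in D$,
\[
\E\sum_{t=1}^T\big(\ell_{x_t}(I_t,z_t)-\ip{q^\star}{L_{x_t}(z_t)}\big)\le\Psi\sqrt T+O(T^{1/4}\log T).
\]
With the constant weights $\lambda_t=\sqrt{T/2}$, the same holds with $\Psi\sqrt{2T}$ in place of $\Psi\sqrt T$. The implied constants depend only on $\psi$, $B$ and $D$.
\end{lemma}
\begin{proof}
We may assume that $T$ is large. Let $\kappa=T^{1/4}$, and for $0\le t\le T$ define
\[
F_t(q)=\lambda_t\psi(q)+\kappa\sum_j\ln q_j,\qquad\Phi_t(y)=\max_{q\in D}\big(F_t(q)-\ip qy\big).
\]
Let $\mathcal B_t(q)=F_t(q_t)+\ip{\nabla F_t(q_t)}{q-q_t}-F_t(q)$. By the first order optimality of $q_t$,
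\begin{equation}\label{eq:stab}
\ip{q_t}{g_t}+\Phi_t(\hat L_t)-\Phi_t(\hat L_{t-1})\le\sup_{q\in\Delta^\circ}\big(\ip{q_t-q}{g_t}-\mathcal B_t(q)\big).
\end{equation}

We first localize the supremum. Let $\rho=\rho(q)=\max_j|q_j/q_{t,j}-1|$ and $\rho_0=8NB/\kappa<1$. By \eqref{eq:good}, $\ip{q_t-q}{g_t}\le NB\rho$. Since $u-\ln(1+u)\ge u^2/4$ for $|u|<1$, we have $\mathcal B_t(q)\ge\kappa\rho^2/4$ when $\rho<1$. The function maximized in \eqref{eq:stab} is therefore negative when $\rho=\rho_0$. It is concave and vanishes at $q_t$, so it is also negative when $\rho>\rho_0$.

When $\rho\le\rho_0$, we have $H_\psi(q)\succeq(1-O(\rho_0))H_\psi(q_t)$. Indeed, the part $\frac\gamma4\diag(q_j^{-3/2})$ changes by a factor $1+O(\rho_0)$ and dominates $\frac\gamma4I$, while the part $H_{f_\delta}$ is Lipschitz on $\Delta$. By Taylor's theorem, $\mathcal B_t(q)\ge(1-O(\rho_0))\frac{\lambda_t}2\|q-q_t\|^2_{H_\psi(q_t)}$ on this region. So by \eqref{eq:dualnorm}, the right side of \eqref{eq:stab} is at most
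\[
\frac{1+\eta}{2\lambda_t}\|g_t\|^2_{H_\psi(q_t)^{-1}},\qquad\text{where }0\le\eta=O(T^{-1/4}).
\]
By \eqref{eq:good}, the conditional expectation of this quantity is at most $(1+\eta)\psi(q_t)/(2\lambda_t)$.

Using $q_t$ as a candidate in the definition of $\Phi_{t-1}$ gives
\[
\Phi_t(\hat L_{t-1})\le\Phi_{t-1}(\hat L_{t-1})-(\lambda_{t-1}-\lambda_t)\psi(q_t).
\]
For both choices of weights, $\lambda_{t-1}-\lambda_t\le1/(2\lambda_t)$. Summing over $t$, and using $\Phi_0(0)\le\lambda_0\Psi$, we get
\begin{align*}
\E\Big[\sum_t\ip{q_t}{g_t}+\Phi_T(\hat L_T)\Big]&\le\lambda_0\Psi+\sum_t\Big(\frac{1+\eta}{2\lambda_t}-(\lambda_{t-1}-\lambda_t)\Big)\E\,\psi(q_t)\\
&\le\Psi\Big(\lambda_T+(1+\eta)\sum_t\frac1{2\lambda_t}\Big).
\end{align*}
Up to $O(T^{1/4})$, the last expression is at most $\Psi\sqrt T$ for the first choice of weights, and at most $\Psi\sqrt{2T}$ for the second.

Finally, fix $q^\circ\in D\cap\Delta^\circ$ and let $q'=(1-1/T)q^\star+q^\circ/T$. Then $\Phi_T(\hat L_T)\ge-\ip{q'}{\hat L_T}-O(\kappa\log T)$. By \eqref{D1} and \eqref{D2},
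\[
\E\ip{q_t-q'}{g_t}=\E\big[\ell_{x_t}(I_t,z_t)-\ip{q'}{L_{x_t}(z_t)}\big].
\]
The total losses of $q'$ and $q^\star$ differ by at most $1$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Every finite sign-symmetric game $G$ satisfies
\[
\lim_{T\to\infty}\frac{R_T(G)}{\sqrt T}=c(G)\in[0,\infty].
\]
If $c(G)<\infty$, then the infimum defining $c(G)$ is attained. In that case, for every $\epsilon>0$ there is a function $\psi$, independent of $T$, such that $\mathrm{FTRL}(\psi)$ with $\lambda_t=\sqrt{T-t+1}$ has regret at most $(c(G)+\epsilon)\sqrt T$ for all large $T$. With $\lambda_t=\sqrt{T/2}$, its regret is at most $(c(G)+\epsilon)\sqrt{2T}$ for all large $T$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:W} and~\ref{lem:lower}, $c(G)\le\underline c\le\liminf_TR_T/\sqrt T$. This settles the case $c(G)=\infty$.

Otherwise, take an admissible $f$ with $\sup f\le c(G)+\epsilon/3$, and apply Lemma~\ref{lem:reg} with $\gamma=\epsilon/(3\sqrt N)$. Then $\sup\psi\le c(G)+2\epsilon/3$, and Lemma~\ref{lem:ftrl} with $D=\Delta$ gives both regret bounds. Since $\epsilon$ is arbitrary, $\limsup_TR_T/\sqrt T\le c(G)$. It follows that $\underline c=c(G)$, so the function of Lemma~\ref{lem:lower} attains the infimum.
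\end{proof}

Letting $\epsilon$ tend to zero slowly with $T$ gives regret $(c(G)+o(1))\sqrt T$. The constant is finite whenever the learner observes its own loss, since it can then treat the experts as arms and use \cite{ab}. It is positive as soon as two experts have different losses at some $(x,z)$, since the adversary can choose between $z$ and $\bar z$ by independent coin tosses.

\section{Consequences}\label{sec:cons}
\subsection{Seeing the advice does not help}
Consider a BwE game. For a context $x$ and an arm $a$, let $\xi_{x,a}\in\R^N$ list the probabilities that the experts give to $a$, so that $(\xi_{x,a})_j=e_x(j)_a$. A \emph{proper*} learner \cite{ceeo} picks an expert without seeing the context. An arm $a$ is then drawn from this expert's advice, and the learner observes $a$, its loss, and the advice of the experts that give $a$ positive probability. In particular, it learns $\xi_{x,a}$.

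\begin{corollary}\label{cor:bwe}
In every BwE game, for $q\in\Delta^\circ$,
\begin{equation}\label{eq:bwe}
V(q,H)=\frac14\max_x\sum_{a:\,\xi_{x,a}\ne0}\frac{\|\xi_{x,a}\|^2_{H^{-1}}}{\ip q{\xi_{x,a}}}.
\end{equation}
The guarantees of Theorem~\ref{thm:main} hold for the learner that follows an expert drawn from $q_t$ and uses the estimate
\begin{equation}\label{eq:iw}
g_t=\frac{\ell(I_t,z_t)-1/2}{\ip{q_t}{\xi_{x_t,I_t}}}\;\xi_{x_t,I_t}.
\end{equation}
Hence standard, proper and proper* learners all have minimax regret $(c(G)+o(1))\sqrt T$.
\end{corollary}
\begin{proof}
Fix a context and a design at $q$. Applying \eqref{D1} to the outcome in which only $a$ has loss $1$ gives $p(a)=\ip q{\xi_a}$. Applying \eqref{D2} to two outcomes that differ only at $a$ gives $p(a)(g(a,1)-g(a,0))\in\xi_a+\R\one$. For a uniformly random outcome, the second moment of the design is therefore
\[
\sum_ap(a)\frac{\|g(a,1)\|^2_{H^{-1}}+\|g(a,0)\|^2_{H^{-1}}}2\ge\frac14\sum_ap(a)\|g(a,1)-g(a,0)\|^2_{H^{-1}}=\frac14\sum_{a:\,\xi_a\neq0}\frac{\|\xi_a\|^2_{H^{-1}}}{p(a)}.
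\]
The estimate \eqref{eq:iw} has mean $L(z)-\one/2$, and its second moment equals the right side for every $z$ and $H$. This proves \eqref{eq:bwe}. The estimate also has $|g_j|\le1/(2q_j)$, so it satisfies \eqref{eq:good} whenever any design does. The resulting learner is proper*, while the lower bound of Theorem~\ref{thm:main} holds for all learners.
\end{proof}

The identity $p(a)=\ip q{\xi_a}$ did not use the signals. So also for feedback graphs drawn from a finite family with $O(\sqrt T)$ regret, the constant is the same whether the graph is revealed before or after the learner acts.

\subsection{A direct sum theorem}
The \emph{direct sum} $G_1\oplus\dots\oplus G_k$ has the disjoint unions of the arms and of the experts of the games $G_u$, which we call \emph{batches}. Its contexts and outcomes are tuples with one entry per batch. An arm of batch $u$ gives the loss and the signal that it would give in $G_u$, and nothing else. This game is sign-symmetric. The hard instances of \cite{chz,ito,cim} are direct sums of simple games.

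\begin{corollary}\label{cor:sum}
Suppose that every $G_u$ has, in every context, an outcome in which all arms have loss $1$. Then
\[
c(G_1\oplus\dots\oplus G_k)^2\ge c(G_1)^2+\dots+c(G_k)^2 .
\]
\end{corollary}
\begin{proof}
Let $G$ be the direct sum, and assume that $c(G)<\infty$. Fix $\epsilon\in(0,1)$, real numbers $c_u<c(G_u)$, and a strictly positive distribution $\pi$ on $[k]$. Let $D$ be the set of $q\in\Delta$ that give mass $\pi_u$ to each batch $u$. Run $\mathrm{FTRL}(\psi)$ on $D$, where $\sup\psi\le c(G)+\epsilon$. Apply \eqref{D1} to an outcome in which batch $u$ has all losses $1$ and the other batches have all losses $0$. It shows that the batch $U_t$ pulled in round $t$ has law $\pi$, conditionally on everything that precedes the pull.

Let $n_u=\lfloor(1-\epsilon)\pi_uT\rfloor$. By Lemma~\ref{lem:lower}, for large $T$ there is an adversary for $G_u$, with a random special expert $j_u$, that forces every learner to have expected regret at least $c_u\sqrt{n_u}$ against $j_u$ in $n_u$ rounds. Run these adversaries independently, and freeze them in the manner of \cite{cim}: the context and the outcome of batch $u$ stay unchanged until the batch is pulled, and only then does its adversary advance by one round. After $n_u$ pulls, batch $u$ switches to independent uniform outcomes.

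Let $q^\star=\sum_u\pi_u\one_{j_u}\in D$. By Lemma~\ref{lem:ftrl}, applied conditionally on $j_1,\dots,j_k$, the regret against $q^\star$ is at most $(c(G)+\epsilon+o(1))\sqrt T$. Since $U_t$ has conditional law $\pi$, the expected loss of $q^\star$ in round $t$ equals that of the expert $j_{U_t}$. The regret against $q^\star$ is thus the sum over $u$ of the regret against $j_u$ in the rounds with $U_t=u$.

Fix $u$. Our learner, together with the adversaries of the other batches, forms a learner for $G_u$, which we extend arbitrarily if batch $u$ is pulled fewer than $n_u$ times. That event has probability $e^{-\Omega(T)}$. So the first $n_u$ pulls contribute at least $c_u\sqrt{n_u}-o(1)$, and later pulls contribute zero in expectation. We conclude that $c(G)+\epsilon\ge\sum_uc_u\sqrt{(1-\epsilon)\pi_u}$. Now let $\epsilon\to0$ and $c_u\to c(G_u)$, and optimize over $\pi$.
\end{proof}

For example, BwE with arbitrary advice and $N\ge K\ge2$ contains the direct sum of $k=\lfloor K/2\rfloor$ two-armed games with $n=\lfloor N/k\rfloor$ experts each. In such a game, take uniformly random advice and a uniformly random correct arm. The central limit theorem gives $c\ge\frac12\E\max_{j\le n}\zeta_j$, where the $\zeta_j$ are independent standard Gaussians. The whole problem therefore has
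\[
c\ge\frac{\sqrt k}2\,\E\max_{j\le n}\zeta_j=\Omega\Big(\sqrt{K\log(2N/K)}\Big),
\]
which recovers the bound of \cite{cim} for large $T$.

\subsection{The two-armed bandit}
\begin{corollary}
The two-armed adversarial bandit has $R_T=(\frac12+o(1))\sqrt T$.
\end{corollary}
\begin{proof}
Here the two experts are the two arms. Write $q=(y,1-y)$. By \eqref{eq:bwe}, a bounded concave function $f\geq 0$ of $y$ is admissible if and only if
\[
-f(y)f''(y)\ge\frac1{4y(1-y)}\qquad\text{for almost every }y\in(0,1).
\]
The function $f_0(y)=\sqrt{y(1-y)}$ has $f_0''=-1/(4f_0^3)$, so it satisfies this with equality.

Let $f$ be admissible, and suppose that the open set $\{f<f_0\}$ has a component $(y_1,y_2)$. On this interval $f''\le f_0''$ almost everywhere. The singular part of the second derivative of a concave function is nonpositive, so $f-f_0$ is concave there. Its limits at $y_1$ and $y_2$ are nonnegative, because $f\ge0=f_0(0)=f_0(1)$. Hence $f\ge f_0$ on the interval, a contradiction. So every admissible function dominates $f_0$, and $c=\max f_0=1/2$.
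\end{proof}
With full information, the condition becomes $-ff''\ge1$. Its least solution is the standard normal density evaluated at the $y$-quantile, which gives Cover's constant $1/\sqrt{2\pi}$. For two arms, bandit feedback thus costs a factor of exactly $\sqrt{\pi/2}$.

\section{Future work}\label{sec:future}
Our proof uses compactness, and does not say how large $T$ must be. It would be useful to know how close the recipe is to optimal at every horizon, in particular when the number of experts is exponential in $T$.

Sign symmetry cannot simply be dropped. In a game with no feedback, where one arm always has loss $0$ and the other has an unknown loss, the minimax regret is zero although no design exists. We do not know the right replacement for $V$ in asymmetric games such as bandit multiclass classification.

Finally, the program \eqref{eq:intro} is explicit for the $K$-armed bandit by \eqref{eq:bwe}, but we have solved it only for $K=2$.

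\begin{thebibliography}{CEEO25}
\small
\bibitem[AB09]{ab} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[ACFS02]{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[AM95]{am} R. Aumann and M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem[And79]{ando} T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra and its Applications}, 26, 1979.
\bibitem[BCL18]{bcl} S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem[BEZ23]{bez} E. Bayraktar, I. Ekren, and X. Zhang. A PDE approach for regret bounds under partial monitoring. \emph{JMLR}, 24, 2023.
\bibitem[BFP+14]{bartok} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.
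\bibitem[BS91]{bs} G. Barles and P. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis}, 4, 1991.
\bibitem[CEEO25]{ceeo} N. Cesa-Bianchi, K. Eldowa, E. Esposito, and J. Olkhovskaya. Improved regret bounds for bandits with expert advice. \emph{JAIR}, 2025. arXiv:2406.16802.
\bibitem[CHZ24]{chz} H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. \emph{ICML}, 2024.
\bibitem[CIM25]{cim} Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
\bibitem[Cov67]{cover} T. Cover. Behavior of sequential predictors of binary sequences. \emph{Transactions of the Fourth Prague Conference on Information Theory}, 1967.
\bibitem[DK20]{dk} N. Drenska and R. Kohn. Prediction with expert advice: a PDE perspective. \emph{Journal of Nonlinear Science}, 30, 2020.
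\bibitem[EG92]{eg} L. Evans and R. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem[FRSS22]{frss} D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[GSJ24]{gsj} K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem[Ito24]{ito} S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
\bibitem[Kal14]{kale} S. Kale. Multiarmed bandits with limited expert advice. \emph{COLT}, 2014.
\bibitem[KKW20]{kkw} V. Kobzar, R. Kohn, and Z. Wang. New potential-based bounds for prediction with expert advice. \emph{COLT}, 2020.
\bibitem[Kry00]{krylov} N. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probability Theory and Related Fields}, 117, 2000.
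\bibitem[Lat22]{lattimore} T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. \emph{COLT}, 2022.
\bibitem[LG21]{lg} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem[LS20]{ls} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem[MZ76]{mz} J.-F. Mertens and S. Zamir. The normal distribution and repeated games. \emph{International Journal of Game Theory}, 5, 1976.
\bibitem[SST11]{sst} N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
\bibitem[ZL19]{zl} J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. \emph{NeurIPS}, 2019.
\end{thebibliography}

\end{document}
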